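\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\CF}{\mathbf{CF}}
\newcommand{\TAB}{\mathbf{TAB}_{\mathbf{CF}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\cf}[1]{\langle #1\rangle}
\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\Max}{\mathit{Max}}

\title{Terminating Tableaus for Transitive Models\\ with Common-Future Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The common-future fragment of first-order logic has one transitive relation $R$, arbitrary further relation symbols, constants, and equality. Each block of quantified variables ranges over the common $R$-successors of its parameters, and the parameters do not otherwise occur in its scope. The fragment contains the Bernays--Sch\"onfinkel--Ramsey class, graded hybrid logic without past modalities, and non-universal frame conditions such as confluence and perpetual branching. We give a sound, complete, and terminating tableau calculus for it, and we show that every satisfiable sentence has an automatic model. Satisfiability and finite satisfiability are 2-\NEXP-complete. Over every fixed class of transitive frames defined in the fragment, satisfiability for hybrid logic with the global modality and graded modalities (in unary notation) is in \NEXP. The proof replaces the chains of bulldozing by trees and uses Milliken's theorem. Adding density, extensionality, or a past modality to the fragment makes it undecidable.
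\end{abstract}

{\small
\begin{description}
\item[Keywords:] Hybrid logic, tableau calculus, transitive frames, decidable fragment, bulldozing, Ramsey theory, automatic structure.
\end{description}
}

\section{Introduction}

\subsection{Background and Results}

Which laws can we impose on an order and still reason about it mechanically? Hybrid logic can state many laws that basic modal logic cannot, but their combination with transitivity may leave a satisfiable formula with only infinite models. Bolander and Blackburn \cite{BB09} asked what general results are possible for such combinations, and for which languages. Nishimura \cite{Nis} gave terminating tableaus for five classes of orders. His models come from \emph{bulldozing}, which unrolls each cluster of a finite model into an infinite chain, and he proposed extending the method to further axioms without $\Diamond$.

Axioms without $\Diamond$ only forbid finite configurations. Many laws of time also demand that worlds \emph{exist}: any two moments have a common future, or every moment has two incompatible futures. Nishimura treats one such law, seriality. In general they are beyond bulldozing (Example~\ref{ex:tree}), and in combination with universal axioms they can cause undecidability.

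We show that one restriction on existence claims suffices for decidability. The witnesses must lie in the future of \emph{all} the parameters, and nothing else may be said about their relation to the parameters. Thus we allow quantification of the form
\[
 \exists y_1\dots y_b\,\Bigl(\bigwedge_{i\le k,\ i'\le b} x_i R y_{i'}\ \land\ \psi(y_1,\dots,y_b)\Bigr)\qquad(k\ge 0),
\]
with arbitrary nesting and negation. We call the resulting language the \emph{common-future fragment} $\CF$. It has constants, equality, and relation symbols of any arity, but no other function symbols. A quantifier block is \emph{joint} if $k\ge2$. Throughout the paper, $R$ is interpreted as a transitive relation.

\begin{theorem}\label{thm:main}
Satisfiability of $\CF$ sentences is decided by a sound, complete, and terminating tableau calculus. Moreover:
\begin{enumerate}[(a)]
\item Every satisfiable $\CF$ sentence has an automatic model.
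\item If a $\CF$ sentence $\varphi$ with $p$ joint blocks has a finite model, then it has one of size at most $2^{|\varphi|^{O(p+1)}}$.
\item Satisfiability and finite satisfiability are 2-\NEXP-complete. For each fixed bound on the number of joint blocks, they are \NEXP-complete.
\end{enumerate}
\end{theorem}

For a $\CF$ sentence $\gamma$, let $\mathcal K_\gamma$ be the class of transitive frames $(W,R)$ that can be expanded to a model of $\gamma$.

\begin{theorem}\label{thm:hybrid}
Fix a $\CF$ sentence $\gamma$. Consider hybrid logic with nominals, satisfaction operators, the global modality, and forward graded modalities with numbers in unary. Its satisfiability problems over $\mathcal K_\gamma$ and over the finite members of $\mathcal K_\gamma$ are in \NEXP.
\end{theorem}

This answers the question of Bolander and Blackburn for languages without past modalities and for all frame conditions in $\CF$. These include the five classes of \cite{Nis}, all $\Diamond$-free pure axioms, and the non-universal conditions of Example~\ref{ex:axioms}, in any finite combination.

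The three nearest ways of relaxing the restriction all fail. A past modality asks for a witness below its parameter. Density asks for one above a parameter and below another. Extensionality asks for one above a parameter and not above another.

\begin{theorem}\label{thm:limits}
Let $\alpha$ be one of the following sentences:
\begin{enumerate}[(a)]
\item $\bigwedge_{\delta=0,1}\forall y\,\bigl(C_\delta(y)\to\exists z\,(zRy\land A_{1-\delta}(z))\bigr)$, with unary $A_\delta,C_\delta$;
\item density, $\forall xy\,\bigl(xRy\to\exists z\,(xRz\land zRy)\bigr)$;
\item extensionality, $\forall xy\,\bigl(\forall z\,(xRz\leftrightarrow yRz)\to x=y\bigr)$.
\end{enumerate}
Given a $\CF$ sentence $\varphi$, which may use further relation symbols, it is undecidable whether $\alpha\land\varphi$ is satisfiable. This holds even over strict partial orders.
\end{theorem}

The main difficulty in Theorem~\ref{thm:main} comes from joint blocks. Each new witness forms new tuples with the old worlds, and these tuples demand further witnesses. We show that this process can be organized into boundedly many layers of trees. The trees are chosen so that \emph{every} strong subtree still supplies all witnesses. Milliken's theorem then yields a strong subtree on which the model has a finite description.

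\subsection{Related Works}

The closest general result is due to Michaliszyn and Otop \cite{MO}. They proved that basic modal logic is decidable over every class of transitive frames defined by a \emph{universal} sentence, with local and finite local satisfiability in \NEXP. Theorem~\ref{thm:hybrid} keeps this bound for a richer language and for frame conditions with any number of quantifier alternations. Without transitivity, universal conditions already give undecidable logics \cite{Hem}, and one cannot decide which of them do \cite{Mic}.

For modally definable classes, Fine \cite{Fine} and Zakharyaschev \cite{Zak} proved the finite model property of transitive subframe and cofinal subframe logics. The latter cover confluence. For hybrid languages, particular ordered classes are treated in \cite{Bla,Nis}, and fragments with the binder over transitive frames in \cite{MSSW,CM}. Graded modal logic over all transitive frames is \NEXP-complete \cite{KP}, so the bound in Theorem~\ref{thm:hybrid} cannot be improved in general. Elad and Shoham \cite{ES} decide first-order fragments over total and prefix orders by means of finitely represented infinite models. Apart from the order axioms, their formulas use a single variable of the ordered sort. They allow backward witnesses, so their fragments are not covered by ours.

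Several of our tools are borrowed. Taking witnesses where the set of true existential formulas has stabilized is a form of Fine's selection of maximal points. Deciding universal sentences by passing to a homogeneous substructure goes back to Ramsey \cite{Ram}; see \cite{BPT} for a modern version. The shapes of Section~\ref{sec:words} are the embedding types used with Milliken's theorem \cite{Mil,Tod}. The central new step is the construction in Section~\ref{sec:sound}.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} introduces $\CF$ and the facts about trees that we need. Section~\ref{sec:tab} defines the calculus and proves termination and completeness. Section~\ref{sec:sound} proves soundness, which is the hard direction here. Section~\ref{sec:complexity} derives Theorems~\ref{thm:main} and~\ref{thm:hybrid}, and Section~\ref{sec:limits} proves Theorem~\ref{thm:limits}. Section~\ref{sec:future} lists open questions.

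\section{Preliminaries}\label{sec:prelim}

\subsection{The Common-Future Fragment}

Signatures consist of constants and relation symbols of arity $\ge0$, including the binary symbol $R$. Equality is available. We write $[b]$ for $\{1,\dots,b\}$, and $\bar xR\bar y$ for the conjunction of all the atoms $x_iRy_{i'}$.

\begin{definition}
The formulas of $\CF$ are built from atoms by $\neg,\land,\lor$ and the following rule. Let $\psi$ be a formula whose free variables all belong to the non-empty tuple $\bar y$. Let $\bar x$ be a possibly empty tuple of constants and variables, disjoint from $\bar y$. Then
\[
 \cf{\bar x}\bar y.\psi\ :=\ \exists\bar y\,(\bar xR\bar y\land\psi)
\]
is a formula. This quantifier block is \emph{joint} if $\bar x$ has length at least two.
\end{definition}

Taking $\bar x$ empty, we see that the existential and universal closures of a $\CF$ formula are in $\CF$. Since constants can replace leading existential quantifiers, $\CF$ contains the Bernays--Sch\"onfinkel--Ramsey class $\exists^*\forall^*$.

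\begin{example}\label{ex:axioms}
Besides all universal sentences, $\CF$ contains the following conditions, where $\top$ is a trivial equation.
\begin{align*}
 \text{seriality:}\quad&\forall x\,\cf{x}y.\top\\
 \text{directedness:}\quad&\forall xx'\,\cf{x,x'}y.\top\\
 \text{confluence:}\quad&\forall wxx'\,(wRx\land wRx'\to\cf{x,x'}y.\top)\\
 \text{McKinsey's condition on preorders:}\quad&\forall x\,\cf{x}y.\neg\cf{y}zz'.\,z\ne z'\\
 \text{perpetual branching:}\quad&\forall x\,\cf{x}yy'.\neg\cf{y,y'}z.\top
\end{align*}
Auxiliary symbols give further classes $\mathcal K_\gamma$. For instance, the orders of dimension at most three are defined by saying that $R$ is the intersection of three linear orders.
\end{example}

\begin{example}\label{ex:tree}
The infinite binary tree satisfies perpetual branching. In any model of this condition, choose $y_0,y_0'$ without a common successor, then such a pair $y_1,y_1'$ above $y_0'$, and so on. The worlds $y_i$ form an infinite antichain. A bulldozed finite model is a union of finitely many chains, so it never satisfies the condition.
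\end{example}

\subsection{Normal Form}\label{sec:normal}

Fix a $\CF$ sentence $\varphi$. After adding the conjunct $\cf{}y.\,y=y$, we may assume that some block without parameters is true in every model. List the occurrences of blocks in $\varphi$ as $\cf{\bar x_j}\bar y_j.\psi_j$ for $j\in[m]$, and let $k_j$ and $b_j$ be the lengths of $\bar x_j$ and $\bar y_j$. Take a new $k_j$-ary symbol $D_j$ for each $j$. For a subformula $\chi$, let $\chi^\circ$ be obtained by replacing its outermost blocks with the corresponding atoms $D_j(\bar x_j)$.

\begin{definition}
The theory $T$ consists of the transitivity axiom, the quantifier-free sentence $\varphi^\circ$, and for each $j\in[m]$ the axioms
\begin{align}
 &\forall\bar x\bar y\,\bigl(\bar xR\bar y\land\psi_j^\circ(\bar y)\to D_j(\bar x)\bigr),\notag\\
 &\forall\bar x\exists\bar y\,\bigl(D_j(\bar x)\to\bar xR\bar y\land\psi_j^\circ(\bar y)\bigr).\label{eq:demand}
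\end{align}
The theory $T^\approx$ is obtained by replacing equality with a new binary symbol $\approx$ and adding the universal axioms saying that $\approx$ is a congruence.
\end{definition}

The models of $T$ are exactly the models of $\varphi$ expanded by the definitions of the $D_j$. Every model of $T^\approx$ has a quotient that is a model of $T$. We use the notation
\begin{gather*}
 b=\textstyle\sum_jb_j,\qquad J^*=\{j\mid k_j\ge2\},\qquad p=|J^*|,\\
 k=\max(2,k_1,\dots,k_m),\qquad \Sigma=\mathcal P([b]).
\end{gather*}

\subsection{Words and Shapes}\label{sec:words}

We regard $\Sigma$ as an alphabet and $\Sigma^*$ as a tree under the prefix order $\sqsubseteq$. Positions in a word are numbered from $0$. The prefix of $w$ of length $g$ is $w|g$, and the empty word is $\varepsilon$.

\begin{definition}
A map $e$ from $\Sigma^*$ or $\Sigma^{\le h}$ to $\Sigma^*$ is a \emph{strong embedding} if it sends words of equal length to words of equal length, and $e(w)\sigma\sqsubseteq e(w\sigma)$ for every $w\sigma$ in its domain with $\sigma\in\Sigma$.
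\end{definition}

Unless stated otherwise, the domain is $\Sigma^*$. Strong embeddings correspond bijectively to the strong subtrees of $\Sigma^*$, so Milliken's theorem takes the following form.

\begin{theorem}[Milliken \cite{Mil}; see {\cite[Chapter 6]{Tod}}]\label{thm:milliken}
Let the strong embeddings $\Sigma^{\le h}\to\Sigma^*$ be colored with finitely many colors. Then there is a strong embedding $e:\Sigma^*\to\Sigma^*$ such that all the maps $e\circ e'$, for strong embeddings $e':\Sigma^{\le h}\to\Sigma^*$, have the same color.
\end{theorem}

\begin{definition}
Let $\bar u=(u_1,\dots,u_N)$ be a tuple of words. A number is \emph{critical} for $\bar u$ if it is the length of the longest common prefix of some $u_i$ and $u_{i'}$, where $i=i'$ is allowed. The \emph{shape} $\sh(\bar u)$ is obtained by deleting, from every $u_i$, the letters at non-critical positions. The tuple is \emph{reduced} if $\sh(\bar u)=\bar u$.
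\end{definition}

Over a one-letter alphabet, a shape would record only how the lengths are ordered. This is the information used in Segerberg's bulldozing \cite{Seg}. Larger alphabets also record branching.

\begin{lemma}\label{lem:shape}
Let $\bar u$ be an $N$-tuple of words.
\begin{enumerate}[(a)]
\item $\sh(e\bar u)=\sh(\bar u)$ for every strong embedding $e$.
\item $\bar u=e(\sh(\bar u))$ for some strong embedding $e$. The tuple $\sh(\bar u)$ is reduced, and its words have length at most $N^2$.
\item If $\bar u$ is reduced, then for every tuple $\bar w$, the first $N$ entries of $\sh(\bar u,\bar w)$ are $\bar u$.
\item The $N$-tuples of shape $\sh(\bar u)$ are recognized by a finite automaton that reads the words synchronously.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $N=0$ is trivial, so let $N\ge1$.

(a) Let $e$ send words of length $g$ to words of length $\lambda(g)$. The map $e$ preserves longest common prefixes, and the letter of $w$ at position $g$ is the letter of $e(w)$ at position $\lambda(g)$. Hence $\lambda$ maps the critical numbers of $\bar u$ onto those of $e\bar u$, and the retained letters agree.

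(b) Let $q_0<\dots<q_h$ be the critical numbers, so that $h<N^2$. Put $q_{g+1}=q_g+1$ for $g\ge h$. Let $P$ be the set of prefixes of the $u_i$ of critical length, and let $c$ delete the letters at non-critical positions. It sends members of $P$ of length $q_g$ to words of length $g$. Two distinct members of $P$ of the same length first differ at a critical position, so $c$ is injective on $P$.

We define $e$ by recursion so that $|e(w)|=q_{|w|}$. Put $e(c(u))=u$ for $u\in P$; this includes the definition of $e(\varepsilon)$. If $w\sigma\notin c(P)$, let $e(w\sigma)$ be any word of the required length extending $e(w)\sigma$. If $w\sigma=c(u)$ with $u\in P$, then $u'=u|q_{|w|}$ is in $P$, and we have $c(u')=w$ and $u'\sigma\sqsubseteq u$. Thus $e$ is a strong embedding with $e(\sh(\bar u))=\bar u$. By (a), $\sh(\bar u)$ is reduced.

(c) Every position occurring in a reduced tuple is critical, and it remains critical when words are added.

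(d) The automaton remembers which words have ended and which are equal so far. This lets it recognize the critical positions. It stores the letters found at these positions, of which there are at most $N^2$.
\end{proof}

\begin{lemma}\label{lem:homog}
Given finitely many functions $f_i:(\Sigma^*)^{N_i}\to\{0,1\}$, there is a strong embedding $e$ such that each $f_i(e\bar u)$ depends only on $\sh(\bar u)$.
\end{lemma}
\begin{proof}
Let $h=\max_iN_i^2$. Color a strong embedding $e':\Sigma^{\le h}\to\Sigma^*$ by the list of all values $f_i(e'\bar w)$ with $\bar w\in(\Sigma^{\le h})^{N_i}$. Take $e$ from Theorem~\ref{thm:milliken}. By Lemma~\ref{lem:shape}(b), $\bar u=e'(\sh(\bar u))$ for some such $e'$. Therefore $f_i(e\bar u)$ is the entry for $i$ and $\sh(\bar u)$ in the common color.
\end{proof}

\section{Tableau Calculus for the Common-Future Fragment}\label{sec:tab}

\subsection{Definition}

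In place of fresh nominals, the calculus uses \emph{names}, which are terms containing words. Names are generated in a fixed sequence of stages, grouped into \emph{rounds} $t=p,p-1,\dots,0$. Round $t$ consists of the stages
\[
 (t,m),\ (t,m-1),\ \dots,\ (t,1),
\]
each of width $1$, followed, if $t\ge1$, by a stage $(t,*)$ of width $k$. We number all stages in this order by $s=0,\dots,d-1$, where $d=(p+1)m+p$, and write $\kappa_s$ for the width of stage $s$.

\begin{definition}
Let $I_0$ consist of the constants of $\varphi$ and new symbols $o_1,\dots,o_b$. Put
\[
 I_{s+1}=I_s\cup\{f_{s,i}(\bar\mu;w)\mid i\in[b],\ \bar\mu\in I_s^{\kappa_s},\ w\in\Sigma^*\}.
\]
The set of \emph{names} is $I=I_d$. The \emph{skeleton} of a name is obtained by erasing its words.
\end{definition}

Intuitively, $f_{s,i}(\bar\mu;w)$ is the $i$th witness at node $w$ of a tree placed above $\bar\mu$. By induction on $s$, a skeleton from $I_s$ has at most $(s+1)\kappa_0\cdots\kappa_{s-1}$ symbols, not counting punctuation. Thus every name has at most
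\[
 n=(d+1)k^p\le|\varphi|^{O(p+1)}
\]
such symbols and at most $n$ words. There are at most $2^{|\varphi|^{O(p+1)}}$ skeletons.

A strong embedding acts on a name by acting on all its words. In particular, it fixes $I_0$. To form the shape $\sh(\bar\mu)$ of a tuple of names, we list all the words occurring in $\bar\mu$, take the shape of this list, and put the results back in their places. Lemma~\ref{lem:shape} then applies to tuples of names.

Write each axiom of $T^\approx$ as $\forall\bar x\exists\bar y\,\beta$, where $\beta$ is quantifier-free and in negation normal form. Either tuple may be empty. Let $v$ be the largest number of variables in an axiom. A name is \emph{short} if all its words have length at most $(vn)^2$. By Lemma~\ref{lem:shape}(b), every reduced tuple of at most $v$ names consists of short names.

\begin{definition}
A \emph{tableau} of $\TAB$ for $\varphi$ is built from the empty branch by the rules in Figure~\ref{fig:rules}. A rule is applied only if each of its alternatives adds something new to the branch. A branch is \emph{closed} if it contains an atom and its negation, and \emph{open} otherwise. It is \emph{saturated} if no rule can be applied. A sentence is \emph{provable} if its negation has a tableau all of whose branches are closed.
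\end{definition}

\begin{figure}[t]
\begin{gather*}
 \frac{\chi\land\chi'}{\chi,\ \chi'}\,[\land]\qquad
 \frac{\chi\lor\chi'}{\chi\mid\chi'}\,[\lor]\qquad
 \frac{Q(\bar\mu)}{Q(\sh(\bar\mu))}\,[\mathit{Sh}]\qquad
 \frac{\neg Q(\bar\mu)}{\neg Q(\sh(\bar\mu))}\,[\mathit{Sh}]\\[2ex]
 \frac{}{\beta(\bar\mu,\bar\nu_1)\mid\dots\mid\beta(\bar\mu,\bar\nu_N)}\,[\mathit{Ax}]
\end{gather*}
In $[\mathit{Sh}]$, $Q$ is any relation symbol, including $\approx$. In $[\mathit{Ax}]$, $\forall\bar x\exists\bar y\,\beta$ is an axiom of $T^\approx$, $\bar\mu$ is a reduced tuple of length $|\bar x|$, and $\bar\nu_1,\dots,\bar\nu_N$ are all the tuples of short names of length $|\bar y|$.
\caption{The rules of $\TAB$}\label{fig:rules}
\end{figure}

The rule $[\mathit{Sh}]$ takes over the role of loop-checking. It forces tuples of the same shape to behave alike, so finitely many names describe the whole of $I$.

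\subsection{Termination Property}

\begin{theorem}\label{thm:term}
Every tableau for $\varphi$ is finite, and its branches have length at most $2^{|\varphi|^{O(p+1)}}$.
\end{theorem}
\begin{proof}
Taking shapes never lengthens a word, so only short names occur. Each skeleton gives at most $|\Sigma|^{((vn)^2+1)n}$ short names, and $|\Sigma|=2^b$. Hence there are at most $2^{|\varphi|^{O(p+1)}}$ short names. Every formula on a branch is a literal over short names or an instance by short names of a subformula of some $\beta$. The number of these formulas obeys a bound of the same form. Each rule application adds a new formula and has finitely many alternatives.
\end{proof}

\subsection{Completeness}

\begin{definition}
A structure for the signature of $T^\approx$ is \emph{uniform} if its domain is $I$, each constant denotes itself, and $Q(\bar\mu)\Leftrightarrow Q(\sh(\bar\mu))$ holds for all $Q$ and $\bar\mu$.
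\end{definition}

By Lemma~\ref{lem:shape}(a), strong embeddings preserve the truth value of every quantifier-free formula in a uniform structure. By Lemma~\ref{lem:shape}(b), so does replacing the tuple of arguments with its shape.

Recall that a structure is \emph{automatic} if its elements can be coded by words so that its domain and relations are recognized by finite automata reading their arguments synchronously \cite{KN}.

\begin{theorem}\label{thm:complete}
If a tableau for $\varphi$ has an open saturated branch, then $\varphi$ has an automatic model. In particular, $\TAB$ is complete.
\end{theorem}
\begin{proof}
Let $\Theta$ be such a branch. Define a structure $\M^\Theta$ on $I$ by making $Q(\bar\mu)$ true exactly when $Q(\sh(\bar\mu))\in\Theta$. It is uniform because shapes are reduced. All literals in $\Theta$ are true in $\M^\Theta$, by $[\mathit{Sh}]$ and openness. By induction using $[\land]$ and $[\lor]$, all formulas in $\Theta$ are true.

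Take an axiom $\forall\bar x\exists\bar y\,\beta$ and any tuple $\bar\mu$ of length $|\bar x|$. Write $\bar\mu=e(\sh(\bar\mu))$. By $[\mathit{Ax}]$, some formula $\beta(\sh(\bar\mu),\bar\nu)$ is in $\Theta$ and hence true. Then $\beta(\bar\mu,e\bar\nu)$ is true as well. Thus $\M^\Theta\models T^\approx$.

Code a name by its skeleton together with its words written in parallel. Each relation of $\M^\Theta$ is a finite union of sets given by fixing the skeletons and the shape. It is therefore recognizable by Lemma~\ref{lem:shape}(d). Choosing the length-lexicographically least code in each $\approx$-class gives an automatic presentation of the quotient, which is a model of $\varphi$.

Finally, by Theorem~\ref{thm:term}, every tableau can be extended until all its branches are saturated. If $\varphi$ is unsatisfiable, these branches must all be closed.
\end{proof}

\section{Soundness}\label{sec:sound}

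We must show that every satisfiable $T$ gives a uniform model of $T^\approx$. Fix an $\aleph_1$-saturated model $\M$ of $T$ with domain $W$. Every satisfiable theory has such a model, and finite models count as $\aleph_1$-saturated.

\subsection{Ranks and Witness Tuples}

\begin{definition}
For $X\subseteq W$ and $J\subseteq[m]$, put
\begin{align*}
 U(X)&=\{y\in W\mid xRy\text{ for all }x\in X\},\\
 \rho(X)&=\{j\in[m]\mid\text{some tuple from }U(X)\text{ satisfies }\psi_j^\circ\},
\end{align*}
and $\rho_J(X)=\rho(X)\cap J$. We call $\rho(X)$ the \emph{rank} of $X$, and we omit the braces around singletons. A set $N\subseteq W$ \emph{serves $X$ for $j$} if some tuple from $N\cap U(X)$ satisfies $\psi_j^\circ$.
\end{definition}

We use three facts. The second follows from transitivity and the third from saturation.
\begin{enumerate}[(F1)]
\item If $X\subseteq X'$, then $U(X')\subseteq U(X)$ and $\rho(X')\subseteq\rho(X)$.
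\item If $y\in U(X)$, then $U(y)\subseteq U(X)$ and $\rho(y)\subseteq\rho(X)$.
\item If $X$ is countable, then $\rho(X)$ is the intersection of the ranks of the finite subsets of $X$.
\end{enumerate}

For $X\subseteq G$, a \emph{$J$-maximal extension of $X$ in $G$} is a set $Y$ that is maximal subject to $X\subseteq Y\subseteq G$ and $\rho_J(Y)=\rho_J(X)$. One exists whenever $G$ is countable. Indeed, go through $G$ and add each element that does not lower $\rho_J$; by (F3), the union still has the same value of $\rho_J$.

For every $Z$ with $\rho(Z)\ne\emptyset$, choose a $b$-tuple $B(Z)$ from $U(Z)$ whose entries serve $Z$ for all $j\in\rho(Z)$. This is possible since $b=\sum_jb_j$ and repetitions are allowed. We make the choice depend only on $U(Z)$. We also write $B(Z)$ for the set of entries, and $B(Z)_\sigma$ for the set of entries whose positions lie in $\sigma\subseteq[b]$.

\begin{definition}
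A set $N\subseteq W$ is \emph{witnessed} if it contains the values of the constants and has the following property. Whenever $X$ is the set of entries of a $k_j$-tuple from $N$ and $j\in\rho(X)$, the set $N$ serves $X$ for $j$.
\end{definition}

A witnessed set is non-empty, because of the conjunct added in Section~\ref{sec:normal}. It induces a model of $T$: the axioms~\eqref{eq:demand} hold by definition, and all other axioms are universal.

\subsection{One Stage}

For a map $a:I_s\to W$ and a strong embedding $e$, put
\[
 a[e]=\{a(e\mu)\mid\mu\in I_s\}.
\]
The next lemma is the heart of the proof. Part (b) says that a stage meets the demands it was meant to meet. Part (c) says that it leaves no new demand of the same rank unmet. Both parts hold for every $e$.

\begin{lemma}\label{lem:stage}
Let $a:I_s\to W$ have range $F$, and let $J\subseteq[m]$ and $\theta\ge1$. Let $\X$ be a family of non-empty sets $X\subseteq F$, each satisfying $|X|\le\kappa_s$ and $|\rho_J(X)|=\theta$. Then $a$ extends to a map $a':I_{s+1}\to W$ with the following properties for every strong embedding $e$.
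\begin{enumerate}[(a)]
\item Every element of $a'[e]\setminus a[e]$ lies in $U(X)$ for some $X\in\X$.
\item If $X\in\X$ and $X\subseteq a[e]$, then $a'[e]$ serves $X$ for every $j\in\rho_J(X)$.
\item If $X\subseteq a'[e]$ is finite, $X\not\subseteq a[e]$, and $|\rho_J(X)|\ge\theta$, then $a'[e]$ serves $X$ for every $j\in\rho(X)$.
\end{enumerate}
If $\M$ is finite, we can also make $a'(f_{s,i}(\bar\mu;w))$ depend only on $i$ and the tuple $a(\bar\mu)$.
\end{lemma}
\begin{proof}
\emph{Construction.} The set $F$ is countable. For each $X\in\X$, choose a $J$-maximal extension $Y(X)$ of $X$ in $F$. To each set $Y$ obtained in this way we attach one tree of countable sets $(Z^Y_w)_{w\in\Sigma^*}$. It is important that the tree depends only on $Y$ and not on $X$. We drop the superscript while defining it, and put $r=\rho_J(Y)$.

Let $Z_\varepsilon$ be a countable superset of $Y$ with $\rho_J(Z_\varepsilon)=r$ for which $|\rho(Z_\varepsilon)|$ is as small as possible. Given $Z_w$ and $\sigma\in\Sigma$, let $Z_{w\sigma}$ be a $J$-maximal extension of $Z_w$ in $Z_w\cup B(Z_w)$. If $\rho_J(Z_w\cup B(Z_w)_\sigma)=r$, we choose this extension to contain $B(Z_w)_\sigma$.

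The sets $Z_w$ increase along branches and all satisfy $\rho_J(Z_w)=r\neq\emptyset$, so $B(Z_w)$ is always defined. By (F1) and the minimality in the choice of $Z_\varepsilon$,
\begin{equation}\label{eq:stable}
 \rho(Z_w)=\rho(Z_\varepsilon)\quad\text{for all }w.
\end{equation}

Now consider a name $f_{s,i}(\bar\mu;w)$, and let $X$ be the set of entries of $a(\bar\mu)$. If $X\in\X$, its value under $a'$ is the $i$th entry of $B(Z_w^{Y(X)})$. Otherwise its value is $a(\mu_1)$.

\emph{Proof of (a) and (b).} If the name $e(f_{s,i}(\bar\mu;u))=f_{s,i}(e\bar\mu;e(u))$ falls under the second case, its value is $a(e\mu_1)\in a[e]$. In the first case its value lies in $U(Z^{Y(X)}_{e(u)})\subseteq U(X)$, where $X\in\X$ is the set of entries of $a(e\bar\mu)$. This proves (a).

For (b), choose $\bar\mu\in I_s^{\kappa_s}$ such that $a(e\bar\mu)$ lists $X$, with repetitions if necessary. The entries of $B(Z^{Y(X)}_{e(\varepsilon)})$ lie in $a'[e]\cap U(X)$, and they contain witnesses for all $j\in\rho_J(X)$.

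\emph{Proof of (c).} Put $X'=X\setminus a[e]$. For each $x\in X'$, choose $\bar\mu_x$, $u_x$, and $i$ such that $x$ is the value of $f_{s,i}(e\bar\mu_x;e(u_x))$. Put $w_x=e(u_x)$. As in (a), $x\in B(Z^{Y_x}_{w_x})$, where $Y_x$ is the chosen extension of the set of entries of $a(e\bar\mu_x)$. Define
\[
 X^+=X\cup\bigcup_{x\in X'}Z^{Y_x}_{w_x}.
\]
By (F1) and (F2), $U(X)\subseteq U(x)\subseteq U(Z^{Y_x}_{w_x})$ for every $x\in X'$. Hence $U(X^+)=U(X)$.

Put $r=\rho_J(X)=\rho_J(X^+)$. For $x\in X'$ we have $r\subseteq\rho_J(Y_x)$. The latter set has $\theta$ elements and $|r|\ge\theta$, so $\rho_J(Y_x)=r$. We shall repeatedly use the following observation.
\begin{itemize}
\item[$(*)$] If $V\subseteq X^+$ is a $J$-maximal extension of some set in $G$, and $\rho_J(V)=r$, then $V=X^+\cap G$.
\end{itemize}
Indeed, $V\subseteq X^+\cap G\subseteq X^+$ gives $\rho_J(X^+\cap G)=r$, and maximality applies.

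First apply $(*)$ with $G=F$. It shows that all the $Y_x$ are the same set $Y=X^+\cap F$. Thus only one tree is involved, and we again drop the superscript. Also $X\cap a[e]\subseteq Y$.

Next choose $x_0\in X'$ for which $w=w_{x_0}$ is longest. We claim that
\[
 Z_{w_x|g}=Z_{w|g}\qquad\text{for all }x\in X'\text{ and }g\le|w_x|.
\]
This is clear for $g=0$. Suppose that both sides equal $Z$ for some $g<|w_x|$. Then $Z_{w_x|(g+1)}$ and $Z_{w|(g+1)}$ are $J$-maximal extensions of $Z$ in $Z\cup B(Z)$, and both are contained in $X^+$. By $(*)$, both equal $X^+\cap(Z\cup B(Z))$. This proves the claim.

It follows that each $x\in X'$ belongs to $B(Z_{w|g})$ for $g=|w_x|$. If $g<|w|$, then $(*)$ gives $x\in Z_{w|(g+1)}\subseteq Z_w$. Together with $Y\subseteq Z_w$, this shows that $X\subseteq Z_w\cup B(Z_w)$.

Let $\sigma$ be the set of positions at which $B(Z_w)$ has an entry from $X$. The set $Z_w\cup B(Z_w)_\sigma$ contains $X$ and lies between $Z_w$ and $X^+$. Its value under $\rho_J$ is therefore $r$, and so $X\subseteq Z_{w\sigma}$ by construction.

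Finally, put $w'=e(u_{x_0}\sigma)$. Since $e$ is strong, $w\sigma\sqsubseteq w'$. Hence $X\subseteq Z_{w'}$ and $B(Z_{w'})\subseteq U(X)$. The entries of $B(Z_{w'})$ are the values of the names $e(f_{s,i}(\bar\mu_{x_0};u_{x_0}\sigma))$ for $i\in[b]$, so they lie in $a'[e]$. By~\eqref{eq:stable},
\[
 \rho(X)=\rho(X^+)\subseteq\rho(Z_\varepsilon)=\rho(Z_{w'}).
\]
Thus these entries serve $X$ for every $j\in\rho(X)$.

\emph{The finite case.} Among the admissible choices of $Z_\varepsilon$, take one with $|U(Z_\varepsilon)|$ least. Every $Z_w$ is also an admissible choice by~\eqref{eq:stable}, and $U(Z_w)\subseteq U(Z_\varepsilon)$. Therefore $U(Z_w)=U(Z_\varepsilon)$, and so $B(Z_w)=B(Z_\varepsilon)$ for all $w$.
\end{proof}

\subsection{All Stages}

\begin{lemma}\label{lem:all}
There is a map $a:I\to W$ that gives each constant its value in $\M$ and for which $a[e]$ is witnessed for every strong embedding $e$. If $\M$ is finite, we can make $a(\mu)$ depend only on the skeleton of $\mu$.
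\end{lemma}
\begin{proof}
Define $a_0$ on $I_0$ by sending the constants to their values and $o_1,\dots,o_b$ to the entries of $B(\emptyset)$. Obtain $a_{s+1}$ from $a_s$ by Lemma~\ref{lem:stage}, with the following data.
\begin{itemize}
\item At stage $(t,t')$, take $J=[m]$ and $\theta=t'$. Let $\X$ consist of the singletons $\{x\}\subseteq F$ with $|\rho(x)|=t'$ and $|\rho_{J^*}(x)|=t$.
\item At stage $(t,*)$, take $J=J^*$ and $\theta=t$. Let $\X$ consist of the non-empty sets $X\subseteq F$ with $|X|\le k$ and $|\rho_{J^*}(X)|=t$.
\end{itemize}
Put $a=a_d$. The statement about finite $\M$ follows by induction on $s$.

Fix $e$. The sets $a_s[e]$ increase with $s$. Say that $x$ \emph{enters} at stage $s$ if $x\in a_{s+1}[e]\setminus a_s[e]$. By Lemma~\ref{lem:stage}(a) and (F2), an element entering in round $t$ has $|\rho_{J^*}(x)|\le t$. An element entering at stage $(t,t')$ also has $|\rho(x)|\le t'$.

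Let $X$ be the set of entries of a $k_j$-tuple from $a[e]$, and let $j\in\rho(X)$. Put $t=|\rho_{J^*}(X)|$. Each $x\in X$ has $|\rho_{J^*}(x)|\ge t$ by (F1), so no element of $X$ enters after round $t$. We distinguish three cases.

\begin{description}
\item[{$[k_j=0]$}] The set $X$ is empty and is served by $B(\emptyset)\subseteq a_0[e]$.

\item[{$[k_j\ge2]$}] Here $j\in\rho_{J^*}(X)$, so $t\ge1$, and round $t$ ends with stage $(t,*)$. If some element of $X$ enters at that stage, apply Lemma~\ref{lem:stage}(c). Otherwise $X$ is present before that stage and belongs to its family $\X$, so Lemma~\ref{lem:stage}(b) applies.

\item[{$[k_j=1]$}] Write $X=\{x\}$ and $t'=|\rho(x)|\ge1$. The element $x$ cannot enter at a stage $(t,t'')$ with $t''<t'$. So it is present before stage $(t,t')$, or it enters at stage $(t,t')$, or it enters at stage $(t,*)$. In the first case, apply Lemma~\ref{lem:stage}(b) to stage $(t,t')$. In the other two cases, apply Lemma~\ref{lem:stage}(c) to the stage at which $x$ enters.
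\end{description}
In every case, $a[e]$ serves $X$ for $j$.
\end{proof}

\begin{lemma}\label{lem:uniform}
If $\varphi$ is satisfiable, then $T^\approx$ has a uniform model.
\end{lemma}
\begin{proof}
Take $a$ from Lemma~\ref{lem:all}. Consider a relation symbol $Q$, possibly equality, and a tuple of skeletons whose length is the arity of $Q$. For tuples $\bar\mu$ with these skeletons, the truth value of $Q(a(\bar\mu))$ in $\M$ is a function of the words of $\bar\mu$. There are finitely many such functions. Apply Lemma~\ref{lem:homog} to all of them and obtain $e$.

On $I$, make $Q(\bar\mu)$ true exactly when $\M\models Q(a(e\bar\mu))$, and put $\mu\approx\nu$ exactly when $a(e\mu)=a(e\nu)$. This structure is uniform by the choice of $e$. The relation $\approx$ is a congruence, and the quotient is isomorphic to the substructure of $\M$ on $a[e]$. That set is witnessed, so the structure satisfies $T^\approx$.
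\end{proof}

\begin{theorem}\label{thm:sound}
If $\varphi$ is satisfiable, then every tableau for $\varphi$ has an open branch. In particular, $\TAB$ is sound.
\end{theorem}
\begin{proof}
Fix a uniform model of $T^\approx$. We show that every rule application to a branch of true formulas has an alternative consisting of true formulas. This is clear for $[\land]$, $[\lor]$, and $[\mathit{Sh}]$.

For $[\mathit{Ax}]$, let $\bar\mu$ be reduced, and choose $\bar\nu$ in the model with $\beta(\bar\mu,\bar\nu)$ true. By Lemma~\ref{lem:shape}(b) and (c), $\sh(\bar\mu,\bar\nu)=(\bar\mu,\bar\nu')$ for a tuple $\bar\nu'$ of short names. By uniformity, $\beta(\bar\mu,\bar\nu')$ is true, and it is one of the alternatives.
\end{proof}

\section{Complexity and Hybrid Logic}\label{sec:complexity}

\subsection{Upper Bounds}

By Theorems~\ref{thm:term}, \ref{thm:complete}, and~\ref{thm:sound}, a sentence $\varphi$ is satisfiable exactly when a saturated tableau for it has an open branch. In that case it has an automatic model, which proves Theorem~\ref{thm:main}(a). We can guess and check one open saturated branch in time $2^{|\varphi|^{O(p+1)}}$.

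If $T$ has a finite model, apply Lemma~\ref{lem:all} to that model and let $e$ be the identity. The witnessed set $a[e]$ has at most as many elements as there are skeletons. This proves Theorem~\ref{thm:main}(b). A model of that size can also be guessed and checked in time $2^{|\varphi|^{O(p+1)}}$.

This running time is doubly exponential in general, and singly exponential when $p$ is bounded.

\subsection{Lower Bounds}

The Bernays--Sch\"onfinkel--Ramsey class has the finite model property and is \NEXP-hard \cite{Lew}. It needs no joint blocks. The following lemma therefore completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}
Satisfiability and finite satisfiability for $\CF$ are 2-\NEXP-hard.
\end{lemma}
\begin{proof}
Put $N_i=2^{2^i}$. The following problem is 2-\NEXP-hard; see \cite[Section 6.1]{BGG}. We are given a finite set of tiles with horizontal and vertical compatibility relations, a number $\ell$ in unary, and tiles $\tau_0,\dots,\tau_{\ell'}$ with $\ell'<\ell$. We ask whether the $N_\ell\times N_\ell$ torus has a tiling whose row $0$ begins with these tiles.

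Use unary symbols $A_{i,\delta}$ for $i\le\ell+1$ and $\delta\in\{0,1\}$, unary symbols $\Min$, $\Max$, and $Q_\tau$ for each tile $\tau$, and a binary symbol $S$. Abbreviate
\[
 \pi_{i,\delta}(x,y,z):=A_{i,0}(x)\land A_{i,1}(y)\land A_{i+1,\delta}(z)\land xRz\land yRz.
\]
Take the universal closures of the following conditions, for both values of $\delta$.
\begin{enumerate}
\item There are $x,x'$ in $A_{0,\delta}$ with $\Min(x)$, $S(x,x')$, and $\Max(x')$.
\item For $i\le\ell$: $A_{i,0}(x)\land A_{i,1}(y)\to\cf{x,y}z.A_{i+1,\delta}(z)$.
\item For $i<\ell$: $\pi_{i,\delta}(x,y,z)\land\Min(x)\land\Min(y)\to\Min(z)$, and likewise for $\Max$.
\item For $i<\ell$: if $\pi_{i,\delta}(x,y,z)$, $\pi_{i,\delta}(x',y',z')$, and
\[
 (S(x,x')\land y=y')\lor(\Max(x)\land\Min(x')\land S(y,y')),
\]
then $S(z,z')$.
\item Each element of $A_{\ell+1,0}$ satisfies exactly one $Q_\tau$. If $\pi_{\ell,0}(x,y,z)$ and $\pi_{\ell,0}(x',y,z')$ hold, and either $S(x,x')$ or $\Max(x)\land\Min(x')$, then the tiles of $z$ and $z'$ are horizontally compatible. The same condition on the second coordinate gives vertical compatibility.
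\item For $h\le\ell'$: if $\Min(x_0)$, $S(x_0,x_1),\dots,S(x_{h-1},x_h)$, $\Min(y)$, and $\pi_{\ell,0}(x_h,y,z)$, then $Q_{\tau_h}(z)$.
\end{enumerate}
Their conjunction is a $\CF$ sentence of polynomial size.

Suppose that it has a model. By induction on $i\le\ell$, each $A_{i,\delta}$ contains an $S$-path $g_{i,\delta}(0),\dots,g_{i,\delta}(N_i-1)$ from a $\Min$-element to a $\Max$-element. For the induction step, let $g_{i+1,\delta}(u+N_iu')$ be a witness given by condition 2 for $g_{i,0}(u)$ and $g_{i,1}(u')$, and use conditions 3 and 4. One more application of condition 2 gives an element of $A_{\ell+1,0}$ for each position of the torus. The tiles of these elements form the required tiling.

Conversely, suppose that a tiling is given. Let $A_{i,\delta}$ consist of the triples $(i,\delta,u)$ with $u<N_i$, and interpret $S$, $\Min$, and $\Max$ by the successor relation and the endpoints within each of these sets. Let $R$ be the least transitive relation placing $(i+1,\delta,u+N_iu')$ above $(i,0,u)$ and $(i,1,u')$, for $u,u'<N_i$. Give $(\ell+1,0,u+N_\ell u')$ the tile at position $(u,u')$. This is a finite model of conditions 1--6.
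\end{proof}

\subsection{Hybrid Logic}

The language of Theorem~\ref{thm:hybrid} is
\[
 \xi::=q\mid i\mid\neg\xi\mid\xi\land\xi\mid\Diamond^{\ge c}\xi\mid @_i\xi\mid\mathsf E\xi,
\]
where $q$ is a propositional variable, $i$ is a nominal, and $c\ge1$ is written in unary. A nominal holds at exactly one world, and $@_i\xi$ says that $\xi$ holds at that world. The formula $\Diamond^{\ge c}\xi$ says that at least $c$ successors satisfy $\xi$, and $\mathsf E\xi$ says that some world does.

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Given a formula $\xi_0$, take a new constant $c_i$ for each of its nominals and a new unary symbol $P_\xi$ for each of its subformulas. Write down the evident definitions for the Boolean connectives, together with the universal closures of
\begin{align*}
 P_i(x)&\leftrightarrow x=c_i,\\
 P_{@_i\xi}(x)&\leftrightarrow P_\xi(c_i),\\
 P_{\mathsf E\xi}(x)&\leftrightarrow\cf{}y.P_\xi(y),\\
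 P_{\Diamond^{\ge c}\xi}(x)&\leftrightarrow\cf{x}y_1\dots y_c.\Bigl(\bigwedge_{h<h'}y_h\ne y_{h'}\land\bigwedge_hP_\xi(y_h)\Bigr).
\end{align*}
Add $\gamma$ and $\cf{}x.P_{\xi_0}(x)$. The frames of the models of this sentence are exactly the members of $\mathcal K_\gamma$ on which $\xi_0$ is satisfiable. The sentence has polynomial size, and its only joint blocks are those of $\gamma$. Now apply Theorem~\ref{thm:main}(c).
\end{proof}

\section{For the Past, Density, and Extensionality}\label{sec:limits}

We use the familiar device of placing tiles on pairs of points of a path, which also appears in \cite{Mic}.

\begin{lemma}\label{lem:path}
Let $\chi$ be a first-order sentence containing a binary symbol $S$. Suppose that:
\begin{enumerate}[(i)]
\item every model of $\chi$ has an infinite path $x_0Sx_1Sx_2\cdots$;
\item some model of $\chi$, in which $R$ is a strict partial order, has a map $h$ into $\mathbb N$ such that $S(x,y)$ implies $h(y)=h(x)+1$.
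\end{enumerate}
Then it is undecidable whether $\chi\land\chi'$ is satisfiable for a given universal sentence $\chi'$. This also holds over strict partial orders.
\end{lemma}
\begin{proof}
Given a finite set of tiles, take a new binary symbol $Q_\tau$ for each tile. Let $\chi'$ say that every pair carries exactly one tile. Let it also say that $S(x,x')$ makes the tiles of $(x,y)$ and $(x',y)$ horizontally compatible, and those of $(y,x)$ and $(y,x')$ vertically compatible.

By (i), every model of $\chi\land\chi'$ gives a tiling of $\mathbb N^2$. Conversely, given a tiling, expand the model in (ii) by assigning to $(x,y)$ the tile at $(h(x),h(y))$. It is undecidable whether $\mathbb N^2$ can be tiled \cite{Ber}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
In each case we add $\CF$ sentences to $\alpha$ so that Lemma~\ref{lem:path} applies. Free variables are universally quantified, and $\delta$ ranges over $\{0,1\}$.

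(a) Add $\exists x\,A_0(x)$ and
\begin{gather*}
 A_\delta(x)\to\cf{x}y.C_\delta(y),\\
 A_\delta(x)\land C_\delta(y)\land A_{1-\delta}(z)\land xRy\land zRy\to S(x,z).
\end{gather*}
Together with $\alpha$, these give every element of $A_\delta$ an $S$-successor in $A_{1-\delta}$. Hence (i) holds.

For (ii), take disjoint copies $L_0,L_1,\dots$ of $(\mathbb Q,<)$ and further points $y_0,y_1,\dots$. Place $y_u$ above all of $L_u\cup L_{u+1}$. Let $A_\delta$ be the union of the $L_u$ with $u\equiv\delta\pmod2$, and let $C_\delta$ consist of the $y_u$ with $u\equiv\delta\pmod 2$. Put $S=\bigcup_uL_u\times L_{u+1}$. All the sentences hold, and we may take $h=u$ on $L_u$ and $h=0$ elsewhere.

(b) Keep the sentences added in (a). With new constants $c_0,c_1$, also add
\[
 C_\delta(y)\to c_{1-\delta}Ry,\qquad
 C_\delta(y)\land c_{1-\delta}Rz\land zRy\to A_{1-\delta}(z).
\]
Together with density, these imply the sentence $\alpha$ of case (a). So (i) holds.

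Extend the preceding model by points $c_0,c_1$, placing $c_\delta$ below all of $A_\delta$ and below every $y_u$. The result is a dense strict partial order. If $u\equiv\delta\pmod2$, the points between $c_{1-\delta}$ and $y_u$ are exactly those of $L_{u+1}$. Thus the new sentences hold, and so does (ii).

(c) Add $\exists xy\,S(x,y)$ and
\[
 S(x,y)\to x\ne y,\qquad S(x,y)\land\neg(xRz\leftrightarrow yRz)\to S(y,z).
\]
By extensionality, every $S$-edge can be continued, which gives (i). For (ii), take $\mathbb N$, let $S$ be the successor relation, and let $xRy$ mean $y\ge x+2$. This strict partial order is extensional, and $x+2$ is the only point above exactly one of $x$ and $x+1$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:future}

We have shown that transitivity can be combined with arbitrary universal axioms and arbitrarily nested demands on the common future without losing decidability. Satisfiable sentences may need infinite, perpetually branching models, but finite automata can always describe one. The calculus $\TAB$ attains the optimal worst-case bound. It is not designed for practical proof search, since it considers all short names from the start. A version that introduces names only when they are needed would be closer to the calculi of \cite{BB09,Nis}.

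Our 2-\NEXP\ lower bound and our undecidability results use binary symbols besides $R$. It would be interesting to know whether they persist when $R$ is the only non-unary symbol. In particular, Theorem~\ref{thm:limits} does not exclude decidability for hybrid tense logic or for density under more restricted families of frame conditions.

Finally, Theorem~\ref{thm:main} lets us decide whether a given sentence is satisfiable only in infinite models. We do not know whether one can decide, given $\gamma$, if the hybrid logic of $\mathcal K_\gamma$ has the finite frame property.

\end{document}
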